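\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{\Alph{assum}}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\parhead}[1]{\paragraph*{\normalfont\scshape #1}}

\title{Geometric Euler--Maruyama Scheme:\\ A Short Proof of Strong Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
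Diffusions on manifolds are commonly simulated by the geometric Euler--Maruyama
scheme, which follows a geodesic at every step. Zhan and Sugiyama proved that
this scheme has strong order $1/2$ in every $L^p$ on well-embedded submanifolds
of $\R^n$. Their argument extends the equation to the ambient space and passes
through a second, Euclidean scheme. We give a short direct proof. A chord of a
submanifold is tangent up to second order, so the normal parts of the drifts
need only be bounded, and the error is controlled by one scalar
supermartingale. The only geometric hypothesis left is a bound on the second
fundamental form, and the constant improves to $Ce^{CT}$.
\end{abstract}

\section{Introduction}

Langevin samplers and score-based generative models for data on a Riemannian
manifold $\M$ \citep{cheng,debortoli} require the simulation of a stochastic
differential equation (SDE)
\[
  \mathrm{d}X_t = V(X_t)\dd t + \mathrm{d}B^\M_t,\qquad t\in[0,T],
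\]
with $V$ a vector field and $B^\M$ Brownian motion on $\M$. The case
$V=-\frac12\nabla\phi$ is Riemannian Langevin dynamics (RLD). The geometric
Euler--Maruyama (GEM) scheme with step $h=T/N$ forms an Euler increment in the
tangent space and applies the exponential map to it. Its iterates $X^h_k$
approximate $X_{t_k}$, where $t_k=kh$.

Convergence of such walks in law goes back to \citet{jorgensen}. For
submanifolds $\M\subset\R^n$, \citet{zhan} proved pathwise convergence at the
Euclidean rate $h^{1/2}$ in every $L^p$. They assume that the second
fundamental form $\II$ and its covariant derivative $\nabla\II$ are bounded.
They also impose a global condition: a uniform tubular neighborhood if the
error is measured in $\R^n$, and a bi-Lipschitz embedding if it is measured in
the Riemannian distance $d_\M$.

\parhead{Our results.} We obtain both forms of their theorem from one
elementary argument, which uses neither the bound on $\nabla\II$ nor the global
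conditions.

\begin{thm}[$p$-strong convergence of GEM, see Theorem~\ref{thm:main}]
Suppose that $\M\subset\R^n$ is closed, and that $\II$, $V$ and $\nabla V$ are
bounded. For every $1\le p<\infty$,
\[
  \E\Big[\max_{0\le k\le N} d_\M(X^h_k,X_{t_k})^p\Big]\le Ce^{CT}h^{p/2}.
\]
\end{thm}

A Wasserstein bound for RLD follows as in their work (Theorem~\ref{thm:rld}).

\parhead{Technical overview.} Seen from $\R^n$, both the diffusion and the
scheme are pushed in a normal direction, the first by the It\^o correction and
the second by the bending of geodesics. \citet{zhan} show that these two
effects agree on average and that the It\^o correction is Lipschitz. They
extend all coefficients to $\R^n$ with a cut-off function and the nearest-point
projection, whose derivative has to be estimated. They then compare the
Euclidean Euler scheme of the extended equation once with the diffusion and
once with GEM.

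We never match the two normal terms. A drift acts on the squared error through
its inner product with the chord $X_{t_k}-X^h_k$. Both ends of this chord lie
on $\M$, so its normal component is quadratic in their distance. Any bounded
normal drift is therefore as harmless as a Lipschitz one. As a result, each
power of $h+|X_{t_k}-X^h_k|^2$ grows in conditional mean by a factor of at most
$1+Ch$ per step while the two points are close. The maximal inequality for
supermartingales then gives the rate.

\parhead{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We prove the theorem of \citet{zhan} without tubular neighborhoods,
extensions of coefficients, an auxiliary scheme, moment bounds for the
trajectories, or any Euclidean convergence theorem. The proof consists of
Section~\ref{sec:proof} and three lemmas, and rests only on the textbook facts
in Section~\ref{sec:prelim}.
\item The same proof needs fewer hypotheses, gives a constant independent of
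the ambient dimension $n$, and allows suitable retractions in place of the
exponential map.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim}
lists the tools. Section~\ref{sec:strong} proves the main theorem,
Section~\ref{sec:rld} applies it to sampling, and Section~\ref{sec:concl}
concludes. The three lemmas are proved in Appendix~\ref{app:proofs}.

\section{Related Works}\label{sec:related}

\parhead{Strong convergence on manifolds.} The theorem reproved here, with its
setting and its coupling of the two processes, is due to \citet{zhan}. We know
of no other proof in that generality. The closest earlier result is that of
\citet{wangsolo}, who obtained mean-square order $(1-\varepsilon)/2$, in the
Euclidean norm, for the piecewise constant interpolation of GEM on level sets.
They assume bounded Lipschitz coefficients, the It\^o correction included. The
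expansion of $\exp_x$ along a geodesic is taken from these two papers, and
Wang and Solo also note that the tangential part of its third-order term is
controlled by $\II$ alone. Both papers go on to control the normal part and to
cancel the mean of the second-order term against the It\^o correction. Our
proof omits these two steps.

By a different route, \citet{cheng} derived Wasserstein bounds under intrinsic
curvature assumptions, using couplings built from parallel transport. Schemes
based on the Lie group exponential are treated by \citet{piggott} and
\citet{cox}.

\parhead{Retractions.} \citet{schwarz} proved convergence in law for random
walks built from second-order retractions. \citet{nguyen} analyzed projection
and retraction schemes, using Milstein's convergence theorem under global
Lipschitz conditions in the ambient space. Remark~\ref{rmk:retraction} gives a
pathwise bound in $d_\M$ for a class of retractions.

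\parhead{Sources of the method.} The quadratic bound on the normal part of a
chord is a form of an inequality of \citet[Theorem 4.18]{federer}. Using such a
bound to discard a normal force is the standard uniqueness argument for
reflected SDEs \citep{lions}. The pairing of a local error of order $h$ with a
local mean error of order $h^{3/2}$ is Milstein's \citep[Chapter 1]{milstein};
here the mean condition is needed only in tangential directions. Bounding a
fractional moment of a maximum by a tail inequality is familiar from stochastic
Gr\"onwall lemmas \citep{scheutzow}. We borrow these ideas, but invoke none of
the corresponding theorems.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius
norm of a matrix.

\subsection{Riemannian Submanifold}

As in \citet{zhan}, $\M$ is a smooth, connected, $m$-dimensional embedded
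submanifold without boundary, closed as a subset of $\R^n$, with the induced
metric. Let $P(x)$ be the orthogonal projection onto $T_x\M$, and let
$Q(x)=I_n-P(x)$. The facts below can be found in \citet[Chapters 6 and 8]{lee}.

\parhead{Derivatives.} For $v\in T_x\M$, let $D_v$ denote the derivative along
$v$ of a vector- or matrix-valued function on $\M$. For a tangent vector field
$Y$, the Gauss formula
\begin{equation}\label{eq:gauss}
  D_vY=\nabla_vY+\II_x(v,Y(x))
\end{equation}
splits $D_vY$ into its tangential and normal parts.

\parhead{Geodesics.} A geodesic $\gamma$ has constant speed, and its
acceleration $\gamma''=\II(\gamma',\gamma')$ is normal to $\M$. Since $\M$ is
complete, $\exp_x$ is defined on all of $T_x\M$, and every $y\in\M$ equals
$\exp_xv$ for some $v$ with $|v|=d_\M(x,y)$ (Hopf--Rinow). The distance $d_\M$
is continuous and satisfies $|x-y|\le d_\M(x,y)$.

\subsection{SDE on Riemannian Manifold}

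\parhead{The diffusion.} Let $W$ be a standard Brownian motion in $\R^n$ with
respect to a filtration $(\F_t)$, let $X_0\in\M$ be $\F_0$-measurable, and let
$V$ be a smooth tangent vector field. Brownian motion on $\M$ with drift $V$ is
realized by the Stratonovich equation
\begin{equation}\label{eq:sde}
  \mathrm{d}X_t=V(X_t)\dd t+P(X_t)\circ\mathrm{d}W_t .
\end{equation}
It has a unique $\M$-valued solution up to the time at which it leaves every
compact subset of $\M$ \citep[Sections 1.2 and 3.2]{hsu}. With $a_1,\dots,a_n$
the standard basis of $\R^n$, its It\^o form is
\begin{equation}\label{eq:ito}
  \mathrm{d}X_t=b(X_t)\dd t+P(X_t)\dd W_t,\qquad
  b=V+\frac12\sum_{i=1}^n(D_{Pa_i}P)\,a_i .
\end{equation}

\parhead{Martingale inequalities.} Let $q\ge2$ and $\tau\le s\le t$, and let
$H$ be a bounded, continuous, adapted, matrix-valued process on $[s,t]$. The
Burkholder--Davis--Gundy inequality \citep{marinelli} and H\"older's inequality
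give
\begin{equation}\label{eq:bdg}
  \E\Big[\sup_{s\le r\le t}\Big|\int_s^rH\dd W\Big|^q\,\Big|\,\F_\tau\Big]
  \le c_q\,(t-s)^{q/2-1}\int_s^t\E\big[|H_r|^q\,\big|\,\F_\tau\big]\dd r,
\end{equation}
where $c_q$ depends only on $q$. (For the conditional form, multiply $H$ by the
indicator of an event in $\F_\tau$.) We also use the maximal inequality of
\citet{ville}: a nonnegative supermartingale $(S_k)$ satisfies
\begin{equation}\label{eq:ville}
  \Pb\Big(\max_kS_k\ge s\Big)\le \E[S_0]/s,\qquad s>0 .
\end{equation}

\section{$p$-Strong Convergence of GEM}\label{sec:strong}

Let $h=T/N$, $t_k=kh$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. The GEM iterates
are $X^h_0=X_0$ and
\begin{equation}\label{eq:gem}
  X^h_{k+1}=\exp_{X^h_k}\big(hV(X^h_k)+P(X^h_k)\Delta W_k\big),
  \qquad 0\le k<N .
\end{equation}
The vector $h^{-1/2}P(x)\Delta W_k$ is a standard Gaussian on $T_x\M$. This is
the realization of the noise for which \citet{zhan} prove their theorem.

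\subsection{Main Results}

We make one assumption on the manifold and one on the drift.

\begin{assum}\label{as:M}
There is $\kappa>0$ such that $|\II_x(v,w)|\le\kappa|v||w|$ for all $x\in\M$
and $v,w\in T_x\M$.
\end{assum}

\begin{assum}\label{as:V}
There is $K\ge0$ such that $|V(x)|\le K$ and $|\nabla_vV|\le K|v|$ for all
$x\in\M$ and $v\in T_x\M$.
\end{assum}

\begin{thm}\label{thm:main}
Let $1\le p<\infty$, and let Assumptions~\ref{as:M} and~\ref{as:V} hold. The
solution of \eqref{eq:sde} exists for all time, and there is
$C=C(p,m,\kappa,K)$ such that, for all $T>0$ and $N\ge1$,
\[
  \E\Big[\max_{0\le k\le N}|X^h_k-X_{t_k}|^p\Big]
  \le\E\Big[\max_{0\le k\le N}d_\M(X^h_k,X_{t_k})^p\Big]
  \le Ce^{CT}h^{p/2}.
\]
\end{thm}

\begin{rmk}
This contains both the extrinsic and the intrinsic theorem of
\citet[Section 4.1]{zhan}.
\begin{enumerate}[label=(\roman*)]
\item For the inclusion $\iota\colon\M\to\R^n$, formula \eqref{eq:gauss} says
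that $\nabla d\iota=\II$. So Assumption~\ref{as:M} is the first of the two
bounds in their Assumption~I, and Assumption~\ref{as:V} is their
Assumption~III. Both of their theorems assume these. Their remaining
hypotheses, including $\E|X_0|^p<\infty$, are not needed.
\item They write the constant as $\mathcal O(\exp(T^p))$, a notation that in
their proofs absorbs a constant factor in the exponent. The constant $Ce^{CT}$
is of this form for every $p\ge1$, and of smaller order for $p>1$.
\end{enumerate}
\end{rmk}

A compact Riemannian manifold embeds isometrically in some $\R^n$ \citep{nash},
and both assumptions then hold by continuity. We thus recover their corollary
as well.

\begin{cor}
The bound in $d_\M$ of Theorem~\ref{thm:main} holds for every smooth vector
field on every compact connected Riemannian manifold, with the noise realized
through any isometric embedding.
\end{cor}

\subsection{Ideas for Proving Theorem~\ref{thm:main}}

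We follow three quantities:
\[
  \eta_k=X_{t_k}-X^h_k,\qquad \rho_k=d_\M(X_{t_k},X^h_k),\qquad
  u_k=h+|\eta_k|^2 .
\]
The term $h$ in $u_k$ absorbs the local errors, so that the recursion for $u_k$
is purely multiplicative. There are two stages.
\begin{enumerate}[label=(\roman*)]
\item One step of the diffusion and one step of GEM satisfy the same three
estimates. These determine the tangential part of the mean increment and only
bound its normal part (Section~\ref{sec:onestep}).
\item These estimates imply that $u_k^q$ grows slowly in conditional mean as
long as $\rho_k\le1/\kappa$ (Section~\ref{sec:comparison}).
\end{enumerate}

\parhead{Conventions.} Assumptions~\ref{as:M} and~\ref{as:V} are in force from
now on. The letter $C$ denotes a deterministic constant that may change from
line to line. It depends only on $m$, $\kappa$, $K$ and the moment exponent at
hand. When $k$ is fixed, we write $\E_k=\E[\,\cdot\mid\F_{t_k}]$ and
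$\|Y\|_q=(\E_k|Y|^q)^{1/q}$.

\subsection{One-step Estimates}\label{sec:onestep}

The first lemma holds all the geometry that we need; see
Appendix~\ref{app:geometry} for its proof.

\begin{lem}\label{lem:geometry}
Let $x,y\in\M$ and $v\in T_x\M$, and put $R(x,v)=\exp_xv-x-v$. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|P(x)-P(y)|+|V(x)-V(y)|\le C\,d_\M(x,y)$;
\item $P(x)b(x)=V(x)$ and $|b(x)|\le C$;
\item $|R(x,v)|\le\frac\kappa2|v|^2$ and $|P(x)R(x,v)|\le C|v|^3$;
\item $|Q(x)(y-x)|\le\frac\kappa2d_\M(x,y)^2$, and $d_\M(x,y)\le2|x-y|$
whenever $d_\M(x,y)\le1/\kappa$.
\end{enumerate}
\end{lem}

By (ii), the coefficients of \eqref{eq:ito} are bounded, so the solution is
almost surely bounded in $\R^n$ on bounded time intervals. As $\M$ is closed,
the solution exists for all time.

The second lemma treats the two processes alike; see
Appendix~\ref{app:onestep} for its proof.

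\begin{lem}\label{lem:onestep}
Let $h\le1$, $q\ge1$ and $0\le k<N$. Let $(z,z')$ be either
$(X_{t_k},X_{t_{k+1}})$ or $(X^h_k,X^h_{k+1})$. Then
\begin{align}
  \|d_\M(z,z')\|_q&\le Ch^{1/2},\label{eq:size}\\
  \|z'-z-P(z)\Delta W_k\|_q&\le Ch,\label{eq:noise}\\
  \big|P(z)\,\E_k[z'-z]-hV(z)\big|&\le Ch^{3/2}.\label{eq:mean}
\end{align}
\end{lem}

\subsection{Comparison of the Diffusion and the Scheme}\label{sec:comparison}

Lemma~\ref{lem:onestep} leaves a normal mean increment of size $O(h)$
undetermined. By Lemma~\ref{lem:geometry}(iv), its inner product with $\eta_k$
is only $O(h\rho_k^2)$. This leads to the third lemma; see
Appendix~\ref{app:growth} for its proof.

\begin{lem}\label{lem:growth}
Let $h\le1$, and let $q\ge1$ be an integer. There is $c=c(q,m,\kappa,K)\ge0$
such that, for $0\le k<N$,
\[
  \E_k[u_{k+1}^q]\le(1+ch)\,u_k^q\qquad\text{on the event }\{\rho_k\le1/\kappa\}.
\]
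\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Global existence was shown after Lemma~\ref{lem:geometry}, and
$|\eta_k|\le\rho_k$. It remains to bound $\E[\max_k\rho_k^p]$. By Jensen's
inequality we may take $p$ to be an integer. In Steps 1 and 2, let $h\le1$.

\emph{Step 1. The error while the processes are close.} Put
\[
  G_k=\{\rho_0,\dots,\rho_k\le1/\kappa\},\qquad
  Z=\max_{0\le k\le N}\rho_k\one_{G_k}.
\]
Fix an integer $q\ge1$. The events $G_k\in\F_{t_k}$ decrease, so by
Lemma~\ref{lem:growth} the process $S_k=e^{-ct_k}u_k^q\one_{G_k}$ is a
nonnegative supermartingale, with $S_0=h^q$. By \eqref{eq:ville},
\[
  \E\Big[\max_kS_k^{1/2}\Big]\le\int_0^\infty\min\{1,h^q/s^2\}\dd s=2h^{q/2}.
\]
On $G_k$ we have $\rho_k\le2u_k^{1/2}$ by Lemma~\ref{lem:geometry}(iv). Hence
\begin{equation}\label{eq:Z}
  \E[Z^q]\le2^{q+1}e^{cT/2}h^{q/2}.
\end{equation}

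\emph{Step 2. Removing the restriction.} Let
\[
  \ell=\max_{0\le k<N}\big(d_\M(X_{t_k},X_{t_{k+1}})+d_\M(X^h_k,X^h_{k+1})\big),
\]
so that $\rho_{k+1}\le\rho_k+\ell$. On $G_N$ we have $\max_k\rho_k=Z$. Off
$G_N$, the first index $j$ with $\rho_j>1/\kappa$ satisfies
$\rho_j\le\rho_{j-1}+\ell\le Z+\ell$. Thus $\kappa(Z+\ell)>1$ there, while
$\max_k\rho_k\le N\ell$. In both cases,
\[
  \max_k\rho_k\le Z+\kappa^4N(Z+\ell)^5 .
\]
Bounding a maximum by a sum and using \eqref{eq:size}, we get
$\E[\ell^{5p}]\le CNh^{5p/2}\le CTh^{3p/2}$. Together with \eqref{eq:Z} for
$q=p$ and $q=5p$, this gives
\[
  \E\Big[\max_k\rho_k^p\Big]\le Ce^{CT}\big(h^{p/2}+N^ph^{3p/2}\big)
  =Ce^{CT}(1+T^p)\,h^{p/2}.
\]
Enlarging $C$ absorbs the factor $1+T^p$.

\emph{Step 3. Large steps.} If $h>1$, one step of either process moves it a
distance $d_\M$ whose $L^p$ norm is at most $Ch$. For GEM this is clear from
\eqref{eq:gem}. For the diffusion, apply \eqref{eq:size} to $\lceil h\rceil$
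equal substeps. Summing over the $N$ steps gives
$\E[\max_k\rho_k^p]\le CT^p\le Ce^{T}h^{p/2}$.
\end{proof}

\begin{rmk}\label{rmk:retraction}
We add two comments on the proof.
\begin{enumerate}[label=(\roman*)]
\item The condition $\rho_k\le1/\kappa$ is used only to get
$\rho_k\le2|\eta_k|$. If the embedding is bi-Lipschitz, as in the intrinsic
theorem of \citet{zhan}, then $\rho_k\le L|\eta_k|$ always holds for some $L$.
One can then drop the events $G_k$ and skip Step 2, with constants depending on
$L$.
\item The proof uses the update map in \eqref{eq:gem} only through
$d_\M(x,\exp_xv)\le|v|$ and Lemma~\ref{lem:geometry}(iii). The theorem
therefore holds for any measurable update map $T\M\to\M$ that satisfies these
three bounds up to a constant factor, on which $C$ then also depends. An
example is $(x,v)\mapsto(x+v)/|x+v|$ on the unit sphere.
\end{enumerate}
\end{rmk}

\section{$p$-Wasserstein Convergence of RLD}\label{sec:rld}

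Let $V=-\frac12\nabla\phi$ for a smooth $\phi$, and suppose that
$\mu_\phi\propto e^{-\phi}\,\mathrm{vol}$ is a probability measure. Start both
processes at $x\in\M$, and let $\mu_T$ and $\hat\mu_N$ be the laws of $X_T$ and
$X^h_N$. Let $\W_p$ be the Wasserstein distance for $d_\M$. Following
\citet{zhan}, we split the sampling error in two.

\parhead{Mixing error.} The diffusion has generator
$\frac12(\Delta_\M-\inn{\nabla\phi,\nabla\,\cdot\,})$ and invariant measure
$\mu_\phi$. If $\mathrm{Ric}+\nabla^2\phi\ge\lambda g$, where $g$ is the
metric, its semigroup at time $T$ contracts $\W_p$ by the factor
$e^{-\lambda T/2}$ \citep[Section 2.3]{fywang}. Hence
$\W_p(\mu_\phi,\mu_T)\le e^{-\lambda T/2}\W_p(\mu_\phi,\delta_x)$. For
$\lambda>0$ the right side is finite, because $\mu_\phi$ then has Gaussian
concentration \citep[Chapter 22]{villani}.

\parhead{Discretization error.} The pair $(X_T,X^h_N)$ is a coupling of $\mu_T$
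and $\hat\mu_N$, so Theorem~\ref{thm:main} bounds $\W_p(\mu_T,\hat\mu_N)$. The
triangle inequality now yields the following.

\begin{thm}\label{thm:rld}
Let $1\le p<\infty$. Let Assumptions~\ref{as:M} and~\ref{as:V} hold with
$V=-\frac12\nabla\phi$, and let $\mathrm{Ric}+\nabla^2\phi\ge\lambda g$ for
some $\lambda>0$. Then
\[
  \W_p(\mu_\phi,\hat\mu_N)\le e^{-\lambda T/2}\,\W_p(\mu_\phi,\delta_x)
  +Ce^{CT}h^{1/2}.
\]
\end{thm}

\section{Conclusion}\label{sec:concl}

The diffusion and its GEM approximation both stay on $\M$, and for this reason
their normal drifts need not be compared. Strong order $1/2$ then follows from
a second-order Taylor formula and one supermartingale, on every closed
submanifold with bounded second fundamental form.

\parhead{Limitations and Future Works.} (i) The constant still grows
exponentially in $T$. (ii) Assumption~\ref{as:M} and the coupling depend on the
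embedding, so the argument does not give a theorem under intrinsic curvature
bounds alone. (iii) The appendices of \citet{zhan} also discuss time-dependent
coefficients and drifts of sublinear growth. We have not treated those
variants.

\appendix

\section{Omitted Proofs in Section~\ref{sec:strong}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}

\begin{proof}
Differentiating $PY=Y$ for a tangent field $Y$ gives $(D_vP)Y=Q\,D_vY$. By
\eqref{eq:gauss},
\begin{equation}\label{eq:DP}
  (D_vP)\,w=\II_x(v,w),\qquad v,w\in T_x\M .
\end{equation}

(i) By \eqref{eq:DP}, the matrix $B=(D_vP)P$ satisfies
$|B|\le\sqrt m\,\kappa|v|$. Differentiating $P=P^2$ and using the symmetry of
$P$ gives $D_vP=B+B^{\mathsf T}$, so $|D_vP|\le2\sqrt m\,\kappa|v|$. By
\eqref{eq:gauss}, $|D_vV|\le(1+\kappa)K|v|$. Integrate both bounds along a
minimizing geodesic from $x$ to $y$.

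(ii) The sum in \eqref{eq:ito} is the trace of a bilinear map, so it can be
computed in any orthonormal basis of $\R^n$. Choose one with $a_1,\dots,a_m$
tangent at $x$ and the remaining vectors normal. The normal vectors contribute
zero, and \eqref{eq:DP} gives $b(x)-V(x)=\frac12\sum_{i\le m}\II_x(a_i,a_i)$.
This vector is normal and has length at most $m\kappa/2$.

(iii) For $\gamma(t)=\exp_x(tv)$, Taylor's formula gives
\[
  R(x,v)=\int_0^1(1-t)\,\gamma''(t)\dd t,\qquad|\gamma''(t)|\le\kappa|v|^2,
\]
which proves the first bound. Since $\gamma''(t)$ is normal at $\gamma(t)$, we
have $P(x)\gamma''(t)=\big(P(x)-P(\gamma(t))\big)\gamma''(t)$. By (i), this has
length at most $C|v|^3$, which proves the second.

(iv) Write $y=\exp_xv$ with $|v|=d_\M(x,y)$, so that $y-x=v+R(x,v)$. By (iii),
$|Q(x)(y-x)|\le\frac\kappa2|v|^2$ and $|y-x|\ge|v|-\frac\kappa2|v|^2$. The last
quantity is at least $|v|/2$ when $|v|\le1/\kappa$.
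\end{proof}

\subsection{Proof of Lemma~\ref{lem:onestep}}\label{app:onestep}

\begin{proof}
We may assume $q\ge2$.

\emph{The scheme.} Here $z'=\exp_zv$ with $v=hV(z)+P(z)\Delta W_k$. We have
$\E_k[v]=hV(z)$, and $\|v\|_{3q}\le C\sqrt h$ by \eqref{eq:bdg}. Since
$d_\M(z,z')\le|v|$, estimate \eqref{eq:size} holds. The other two follow from
Lemma~\ref{lem:geometry}(iii) and the identities
\begin{align*}
  z'-z-P(z)\Delta W_k&=hV(z)+R(z,v),\\
  P(z)\E_k[z'-z]-hV(z)&=\E_k[P(z)R(z,v)].
\end{align*}

\emph{The diffusion.} Here $z=X_{t_k}$. We first show that
\begin{equation}\label{eq:disp}
  \|d_\M(z,X_t)\|_q\le C\sqrt h,\qquad t_k\le t\le t_{k+1}.
\end{equation}
Put $\delta=\sqrt h/\kappa\le1/\kappa$, and cut $[t_k,t]$ into $j\ge1$ equal
pieces. If $d_\M(z,X_t)>j\delta$, then on some piece $[s,s']$ the continuous
function $r\mapsto d_\M(X_s,X_r)$ takes the value $\delta$. At that time
$|X_r-X_s|\ge\delta/2$, by Lemma~\ref{lem:geometry}(iv). On the other hand, $b$
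and $P$ are bounded, so \eqref{eq:ito} and \eqref{eq:bdg} give
$\E_k[\sup_{s\le r\le s'}|X_r-X_s|^\alpha]\le C(h/j)^{\alpha/2}$ on each piece,
for every $\alpha\ge2$. Taking $\alpha=2q+6$, a union bound and Markov's
inequality yield
\[
  \Pb\big(d_\M(z,X_t)>j\delta\mid\F_{t_k}\big)
  \le Cj\,(h/j)^{\alpha/2}\delta^{-\alpha}\le Cj^{-q-2}.
\]
Therefore
$\E_k[d_\M(z,X_t)^q]\le\delta^q\big(1+C\sum_{j\ge1}(j+1)^qj^{-q-2}\big)$. This
proves \eqref{eq:disp}, and hence \eqref{eq:size}.

By \eqref{eq:ito} and $Pb=V$, with all integrals taken over $[t_k,t_{k+1}]$,
\begin{align*}
  z'-z-P(z)\Delta W_k&=\int b(X_t)\dd t+\int\big(P(X_t)-P(z)\big)\dd W_t,\\
  P(z)\E_k[z'-z]-hV(z)
  &=\E_k\int\Big[\big(P(z)-P(X_t)\big)b(X_t)+V(X_t)-V(z)\Big]\dd t .
\end{align*}
The drift $b$ is bounded. By Lemma~\ref{lem:geometry}(i) and \eqref{eq:disp},
the differences $P(X_t)-P(z)$ and $V(X_t)-V(z)$ are at most $C\sqrt h$ in the
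norm $\|\cdot\|_q$. So the first identity and \eqref{eq:bdg} give
\eqref{eq:noise}, and the second gives \eqref{eq:mean}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

\begin{proof}
Write $x=X_{t_k}$, $y=X^h_k$ and $\theta=\eta_{k+1}-\eta_k$, and drop the index
$k$ from $\eta,\rho,u$. We work on the event $\{\rho\le1/\kappa\}\in\F_{t_k}$.
There, by Lemma~\ref{lem:geometry}(iv), each of $\sqrt h$, $|\eta|$ and
$\rho/2$ is at most $\sqrt u$.

\emph{Size of $\theta$.} By \eqref{eq:noise}, \eqref{eq:bdg} and
Lemma~\ref{lem:geometry}(i),
\begin{equation}\label{eq:theta}
  \|\theta\|_{2q}\le\|(P(x)-P(y))\Delta W_k\|_{2q}+Ch
  \le C(\rho\sqrt h+h)\le C\sqrt{hu}.
\end{equation}

\emph{Mean of $\theta$ along the chord.} Let $(z,z')$ be either pair in
Lemma~\ref{lem:onestep}, and put $\mu=\E_k[z'-z]$. By \eqref{eq:noise},
$|\mu|\le Ch$. Since $z$ is an endpoint of the chord $\eta=x-y$,
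Lemma~\ref{lem:geometry}(iv) gives $|Q(z)\eta|\le\kappa\rho^2/2$. With
\eqref{eq:mean}, we obtain
\[
  |\inn{\eta,\mu-hV(z)}|
  =\big|\inn{\eta,P(z)\mu-hV(z)}+\inn{Q(z)\eta,\mu}\big|
  \le C\big(|\eta|h^{3/2}+\rho^2h\big)\le Chu .
\]
Apply this to both pairs and subtract. By Lemma~\ref{lem:geometry}(i),
\begin{equation}\label{eq:drift}
  |\inn{\eta,\E_k\theta}|\le h|\eta|\,|V(x)-V(y)|+Chu\le Chu .
\end{equation}

\emph{Conclusion.} We have $u_{k+1}=u(1+\zeta)$, where
$\zeta=(2\inn{\eta,\theta}+|\theta|^2)/u$. Estimates \eqref{eq:theta} and
\eqref{eq:drift} give $|\E_k\zeta|\le Ch$ and $\|\zeta\|_q\le C\sqrt h$. By the
binomial theorem and $h\le1$,
\[
  \E_k[(1+\zeta)^q]\le1+q\,|\E_k\zeta|+\sum_{j=2}^q\binom qj\|\zeta\|_q^j
  \le1+Ch.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cheng et~al.(2022)]{cheng}
X.~Cheng, J.~Zhang, and S.~Sra. Efficient sampling on Riemannian manifolds via
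Langevin MCMC. In \emph{NeurIPS}, 2022. arXiv:2402.10357.

\bibitem[Cox and Luesink(2026)]{cox}
S.~Cox and E.~Luesink. Stochastic processes on reductive homogeneous and
symmetric spaces. arXiv:2610.42025, 2026.

\bibitem[De~Bortoli et~al.(2022)]{debortoli}
V.~De~Bortoli, E.~Mathieu, M.~Hutchinson, J.~Thornton, Y.~W. Teh, and
A.~Doucet. Riemannian score-based generative modelling. In \emph{NeurIPS},
2022. arXiv:2202.02763.

\bibitem[Federer(1959)]{federer}
H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491,
1959.

\bibitem[Hsu(2002)]{hsu}
E.~P. Hsu. \emph{Stochastic Analysis on Manifolds}. American Mathematical
Society, 2002.

\bibitem[J{\o}rgensen(1975)]{jorgensen}
E.~J{\o}rgensen. The central limit problem for geodesic random walks.
\emph{Z. Wahrsch. Verw. Gebiete}, 32:1--64, 1975.

\bibitem[Lee(2018)]{lee}
J.~M. Lee. \emph{Introduction to Riemannian Manifolds}. Springer, second
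edition, 2018.

\bibitem[Lions and Sznitman(1984)]{lions}
P.-L. Lions and A.-S. Sznitman. Stochastic differential equations with
reflecting boundary conditions. \emph{Comm. Pure Appl. Math.}, 37:511--537,
1984.

\bibitem[Marinelli and R\"ockner(2016)]{marinelli}
C.~Marinelli and M.~R\"ockner. On the maximal inequalities of Burkholder, Davis
and Gundy. \emph{Expo. Math.}, 34:1--26, 2016.

\bibitem[Milstein and Tretyakov(2004)]{milstein}
G.~N. Milstein and M.~V. Tretyakov. \emph{Stochastic Numerics for Mathematical
Physics}. Springer, 2004.

\bibitem[Nash(1956)]{nash}
J.~Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.},
63:20--63, 1956.

\bibitem[Nguyen and Sommer(2024)]{nguyen}
D.~Nguyen and S.~Sommer. Second-order differential operators, stochastic
differential equations and Brownian motions on embedded manifolds.
arXiv:2406.02879, 2024.

\bibitem[Piggott and Solo(2016)]{piggott}
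M.~J. Piggott and V.~Solo. Geometric Euler--Maruyama schemes for stochastic
differential equations in $\mathrm{SO}(n)$ and $\mathrm{SE}(n)$.
\emph{SIAM J. Numer. Anal.}, 54:2490--2516, 2016.

\bibitem[Scheutzow(2013)]{scheutzow}
M.~Scheutzow. A stochastic Gronwall lemma. \emph{Infin. Dimens. Anal. Quantum
Probab. Relat. Top.}, 16:1350019, 2013.

\bibitem[Schwarz et~al.(2022)]{schwarz}
S.~Schwarz, M.~Herrmann, A.~Sturm, and M.~Wardetzky. Efficient random walks on
Riemannian manifolds. arXiv:2202.00959, 2022.

\bibitem[Villani(2009)]{villani}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Ville(1939)]{ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars,
1939.

\bibitem[Wang(2014)]{fywang}
F.-Y. Wang. \emph{Analysis for Diffusion Processes on Riemannian Manifolds}.
World Scientific, 2014.

\bibitem[Wang and Solo(2025)]{wangsolo}
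X.~Wang and V.~Solo. Geometry-preserving numerical scheme for Riemannian
stochastic differential equations. arXiv:2504.12631, 2025.

\bibitem[Zhan and Sugiyama(2026)]{zhan}
Z.~Zhan and M.~Sugiyama. Riemannian Langevin dynamics: Strong convergence of
geometric Euler--Maruyama scheme. arXiv:2603.03626, 2026.

\end{thebibliography}

\end{document}
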